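\documentclass[3p,twocolumn]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\declaretheorem[name=Theorem]{theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LZtrip}{LZ\textsubscript{3}}
\newcommand{\zn}{\hat{z}}
\newcommand{\logp}{\log^{+}}

\begin{document}

\begin{frontmatter}
\title{A Simple Comparison of Overlapping and Non-overlapping LZ77 Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a string of length $n\ge 2$ over an alphabet of size $\sigma\ge 2$. Let $z$ (resp., $\zn$) be the number of phrases in its LZ77 parsing when a phrase may (resp., may not) overlap its earlier occurrence. Kosolobov and Shur proved the tight bound
$z \le \zn \le z\cdot O(\max\{1,\log\frac{n}{z\log_\sigma z}\})$,
both for phrases encoded by pairs and for phrases encoded by triples. We give simpler self-contained proofs of the bound and of its tightness, each covering both encodings at once. The bound follows by counting the non-overlapping phrases by length, with no use of periods. The tight examples are built from consecutive base-$\sigma$ numerals, with no use of Gray codes or conjugacy.
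\end{abstract}
\begin{keyword}
LZ77 \sep greedy parsing \sep non-overlapping phrases \sep leftmost occurrence
\end{keyword}
\end{frontmatter}

\section{Introduction}

The number of phrases in the Lempel--Ziv (LZ77) parsing~\cite{LZ76,LZ77} is a standard measure of the repetitiveness of a string. The parsing greedily cuts the string into phrases copied from earlier positions, and its definition involves two choices. First, a phrase can be a plain copy, encoded by a pair (position, length), or a copy followed by an explicit letter, encoded by a triple. Second, a copy may or may not be allowed to overlap its source. With overlaps, one gets the \emph{LZ} parsing (pairs) and the \emph{\LZtrip} parsing (triples), of sizes $z$ and $z_3$. Without overlaps, one gets the \emph{novLZ} and \emph{nov\LZtrip} parsings, of sizes $\zn$ and $\zn_3$.

Kosolobov and Shur~\cite{KS} determined the cost of forbidding overlaps. We give new proofs of their two main theorems, stated below, the first one with explicit constants. We write $\logp x=\max\{1,\log x\}$.\footnote{Logarithms with no indicated base are binary. The upper bounds in~\cite{KS} are written with $O(\log(\cdot))$, which has to be read as $O(\logp(\cdot))$: if $\sigma=n$ and all letters are distinct, the argument of the logarithm is~$1$.}

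\begin{restatable}{theorem}{thmupper}\label{Upper}
Every string of length $n\ge2$ over an alphabet of size $\sigma\ge2$ satisfies
\begin{align*}
z &\le \zn \le 22\,z\logp\tfrac{n}{z\log_\sigma z},\\
z_3 &\le \zn_3 \le 11\,z_3\logp\tfrac{n}{z_3\log_\sigma z_3}.
\end{align*}
\end{restatable}

\begin{restatable}{theorem}{thmlower}\label{Lower}
Let $n$, $\sigma$, $m$ be integers with $2\le\sigma\le n$ and $\sigma\le m\le\frac{n}{\log_\sigma n}$. Then some string of length $n$ over an alphabet of size $\sigma$ has $z,z_3=\Theta(m)$ and $\zn,\zn_3=\Omega(m\logp\frac{n}{m\log_\sigma m})$, with absolute implied constants.
\end{restatable}

The proof of Theorem~\ref{Upper} in~\cite{KS} converts the overlapping parsing into a non-overlapping one. Each self-overlapping phrase is cut according to its period, in one of three ways depending on the lengths of the period and of the phrase. The pieces are then counted using the concavity of the logarithm and two estimates for short strings, and triples are left to analogy. We know of no other proof of the full bound; the recent one in~\cite[Prop.~IV.8]{Marteau} gives only $\zn\le z\lceil\log(n+1)\rceil$.

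We perform no such conversion and use no periods. Our proof rests on one observation: a non-final nov\LZtrip\ phrase intersects its own leftmost occurrence, and so it lies next to the end of some phrase of the overlapping parsing. Only four phrases of about the same length fit next to one such end. The theorem follows by summing over the lengths between $\log_\sigma z$ and $n/z$.

The other ingredients are known. That leftmost occurrences contain phrase ends is the basis of LZ77 indexing~\cite{KU} and of string attractors~\cite{KP}. Bounding the number of short phrases by their distinctness goes back to~\cite{LZ76}, and it is done with a threshold of order $\log_\sigma z$ in~\cite{Kosolobov,KS}. A similar split into short, middle and long lengths underlies the bound for run-length grammars in~\cite{KNO}. Closest to our argument is the count of phrases by length due to Raskhodnikova et al.~\cite{RRRS}, put in dyadic form by Stucky-Mack~\cite[Lem.~3]{SM}. That count concerns overlapping parsings. It passes through the numbers of distinct substrings and uses the fact that a copy extended by one letter has no earlier occurrence at all, which fails when overlaps are forbidden. The observation above replaces this step.

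For Theorem~\ref{Lower} we keep the shape of the example from~\cite{KS}: a product of powers of short strings, each marked by a run of one letter. There, the short strings come from a $\sigma$-ary Gray code and their occurrences are located by a conjugacy argument. We use the numerals of $1,2,3,\ldots$ and delimit them so that all occurrences are visible directly.

Section~\ref{SectPrelim} contains the definitions and two standard facts, with proofs. Both theorems are proved in Section~\ref{SectMain}, and Section~\ref{SectConclusion} adds a few remarks.

\section{Preliminaries}\label{SectPrelim}

Let $s=s[1]s[2]\cdots s[n]$ be a string. As in~\cite{KS}, it need not contain all letters of its alphabet. A \emph{fragment} $s[i..j]$ is the substring $s[i]\cdots s[j]$ taken together with its position. It is a \emph{copy} if the same string also occurs starting at a position less than $i$, and a \emph{non-overlapping copy} if the same string occurs inside $s[1..i{-}1]$. Empty fragments count as both. Clearly, a fragment lying inside a (non-overlapping) copy is again a (non-overlapping) copy.

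A \emph{parsing} is a decomposition of $s$ into nonempty fragments, called \emph{phrases}; we separate them by dots. Its \emph{size} is the number of phrases, and its \emph{marks} are the last positions of the phrases. A parsing is
\begin{itemize}
\item \emph{LZ-type} (resp., \emph{novLZ-type}) if each phrase is a letter or a copy (resp., a letter or a non-overlapping copy);
\item \emph{\LZtrip-type} (resp., \emph{nov\LZtrip-type}) if each phrase with its last letter removed is a copy (resp., a non-overlapping copy).
\end{itemize}
The \emph{LZ}, \emph{novLZ}, \emph{\LZtrip} and \emph{nov\LZtrip} parsings are the \emph{greedy} parsings of these types: going from left to right, one always takes the longest phrase that the type allows. For $s=a^8$ they are, respectively, $a.a^7$, $a.a.a^2.a^4$, $a.a^7$ and $a.a^2.a^4.a$.

\begin{lemma}[cf.~\cite{LZ76,KS}]\label{Greedy}
Each greedy parsing has the least size among the parsings of its type. Consequently, $z\le\zn$, $z_3\le\zn_3$, $z_3\le z\le 2z_3$, and $\zn_3\le\zn\le2\zn_3$.
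\end{lemma}
\begin{proof}
In each type, a nonempty suffix of an allowed phrase is allowed. So, by induction on $r$, the first $r$ greedy phrases cover at least as much of $s$ as the first $r$ phrases of any parsing of the same type. This proves the first claim.

A parsing of a non-overlapping type is also of the corresponding overlapping type, and a parsing with pairs is also a parsing with triples. Conversely, splitting off the last letter of each phrase turns a parsing with triples into one with pairs, of at most twice the size. The inequalities follow.
\end{proof}

\begin{lemma}\label{Marks}
Fix an \LZtrip-type (resp., nov\LZtrip-type) parsing. Every fragment that is not a copy (resp., not a non-overlapping copy) contains a mark.
\end{lemma}
\begin{proof}
A fragment without marks lies inside one phrase and avoids its last letter. Hence it lies inside a copy (resp., a non-overlapping copy).
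\end{proof}

\section{Relations Between Parsings with and without Overlaps}\label{SectMain}

Let $G$ consist of all phrases of the nov\LZtrip\ parsing of $s$ except the last one. \emph{No phrase in $G$ is a non-overlapping copy}, since otherwise the greedy procedure would have extended it by one more letter. This yields the key lemma.

\begin{lemma}\label{Scale}
If $s$ has an \LZtrip-type parsing of size $m$, then for every real $x>0$ at most $4m$ phrases in $G$ have length in $(x,2x]$.
\end{lemma}
\begin{proof}
Let $g\in G$ have length in $(x,2x]$ and end at position $e$. The leftmost occurrence of $g$ is not a copy, so by Lemma~\ref{Marks} it contains one of the $m$ marks, say $p$. This occurrence intersects $g$ (it may be $g$ itself), because $g$ is not a non-overlapping copy. Therefore
\[
0\le e-p<2|g|\le 4x .
\]
The phrases in question are disjoint and longer than $x$, so their ends are more than $x$ apart. Thus, for each mark $p$, at most four of them end in $[p,p+4x)$.
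\end{proof}

\thmupper*

\begin{proof}
The left inequalities are in Lemma~\ref{Greedy}. Let $m$ be either $z$ or $z_3$. In both cases $s$ has an \LZtrip-type parsing of size $m$, and $m\ge2$ because the first phrase is a letter. Put $\ell=\log_\sigma m$ and $L=\logp\frac{n}{m\ell}$. We count the phrases in $G$ by length.

\emph{Length at most $\ell$.} The phrases in $G$ are distinct strings, since none is a non-overlapping copy. So this range has at most $\sum_{1\le j\le\ell}\sigma^j<2\sigma^\ell=2m$ phrases.

\emph{Length greater than $n/m$.} The phrases are disjoint, so this range has fewer than $m$ of them.

\emph{Length in $(\ell,n/m]$.} Since $n/m\le2^L\ell$, this range is covered by $\lceil L\rceil$ intervals of the form $(x,2x]$. By Lemma~\ref{Scale}, it has at most $4m\lceil L\rceil$ phrases.

Adding the last phrase, we obtain
\[
\zn_3\le 3m+4m\lceil L\rceil\le 11\,mL .
\]
For $m=z_3$ this is the bound for triples. For $m=z$ it gives the bound for pairs, because $\zn\le2\zn_3$.
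\end{proof}

Lemma~\ref{Marks} also gives lower bounds: $z_3$ (resp., $\zn_3$) is at least the size of any family of disjoint fragments none of which is a copy (resp., a non-overlapping copy). We use this to prove tightness.

\thmlower*

\begin{proof}
By Lemma~\ref{Greedy}, it suffices to estimate $z_3$ and $\zn_3$. Let the alphabet be $\{0,\ldots,\sigma-1\}$. Put $\ell=\log_\sigma m$ and $\rho=\frac{n}{m\ell}$. The assumptions give $\sigma\le m\le n$, so $1\le\ell\le\log_\sigma n$ and $1\le\rho\le n$.

If $m<12$, take $s=0^n$. Then $z_3=2$. None of the disjoint fragments $s[2^j..2^{j+1}{-}1]$ is a non-overlapping copy, so $\zn_3\ge\lfloor\log(n+1)\rfloor$, which is enough.

Now let $m\ge12$, and put
\begin{align*}
k&=\lfloor m/12\rfloor, & d&=\lceil\ell\rceil,\\
h&=\lfloor\log\rho\rfloor+1, & q&=2^h-1.
\end{align*}
For $0\le i\le k$, let $v_i$ be the $d$-digit base-$\sigma$ numeral of $i$, with leading zeros; it exists since $k<m\le\sigma^d$. For $1\le i\le k$, let $u_i=0^d\,1\,v_i\,1$. Define
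\[
s=u_1^q\,u_2^q\cdots u_k^q\,1^r,
\]
where $r\ge0$ is chosen so that $|s|=n$. This is possible, as $k(2d+2)q\le\frac m{12}\cdot6\ell\cdot2\rho=n$.

\emph{Upper bound on $z_3$.} Cut each block $u_i^q$ as
\[
0^d1\,.\,v_i\,.\,1\,.\,u_i^{q-1},
\]
make the first letter of $s$ a separate phrase, add the phrase $1^r$, and drop empty phrases. We claim that this parsing is \LZtrip-type. Apart from the first letter of $s$, the leading zeros of each block are a copy of a prefix of $s$. The numeral $v_i$ without its last digit is a suffix of $v_{\lfloor i/\sigma\rfloor}$, which occurs earlier (note that $v_0=0^d$ is a prefix of $s$). Finally, $u_i^{q-1}$ and $1^r$ are copies, being preceded by $u_i$ and by $1$, respectively. So $z_3\le4k+2$ by Lemma~\ref{Greedy}.

\emph{Lower bounds.} For $i\ge1$, the numeral $v_i$ differs from $0^d$ and stands between two letters $1$. Hence $0^d$ occurs in $s$ only at the beginnings of the $kq$ displayed factors $u_i$. As $u_1,\ldots,u_k$ are distinct and of equal length, each $u_i$ has only its $q$ displayed occurrences. Now cut each block into $h$ pieces:
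\[
u_i^q=u_i\,.\,u_i^2\,.\,u_i^4\,.\,\cdots\,.\,u_i^{2^{h-1}}.
\]
The first piece is not a copy, so $z_3\ge k$. The piece $u_i^{2^j}$ is preceded by only $2^j-1$ occurrences of $u_i$, so it is not a non-overlapping copy. Thus $\zn_3\ge kh$. It remains to note that $k\ge m/24$ and $h\ge\logp\rho$.
\end{proof}

\section{Concluding Remarks}\label{SectConclusion}

The proofs explain the form of the bound. The logarithm in it counts the doublings from $\log_\sigma z$ to $n/z$. Below the first length there are only $O(z)$ distinct strings, and above the second there is room for only $O(z)$ phrases. Each doubling in between costs $O(z)$ phrases by Lemma~\ref{Scale}, and the strings of Theorem~\ref{Lower} pay this price.

We made no attempt to optimize the constants. The paper~\cite{KS} also determines the exact extremal relations between $z$ and $z_3$ and between $\zn$ and $\zn_3$. We needed only the easy inequalities of Lemma~\ref{Greedy} and did not revisit the examples for that supplementary result.

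\end{document}
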